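# A Short Proof of PAC Learnability by the Orthonormal Series Nadaraya-Watson Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao, Rao and Protopopescu gave sample sizes for learning a regression in sup norm by the Nadaraya-Watson estimator built from an orthonormal system. We derive their main theorem from one exponential moment and a union bound over signs. No covering numbers or empirical process inequalities are used, and the Euclidean hypothesis turns out to be unnecessary. The theorem as printed is false. We prove it with its original sample sizes after adding a tail condition on the noise and a threshold independent of precision and confidence, and after excluding a parameter range that contains no complete system. Counterexamples show that none of these corrections can be omitted. The proof also yields a better dependence on the confidence.

## 1 Introduction

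In the Probably Approximately Correct (PAC) model [9], one asks how many observations guarantee a given precision with a given confidence. The classical theory of orthogonal series estimators [1, 6] is mainly asymptotic. Qiao, Rao and Protopopescu [8] connected the two by giving PAC sample sizes for a series estimator of a regression. Their argument combines a three-term decomposition of Nadaraya [7], covering numbers of products of Euclidean classes, inequalities of Talagrand and Vapnik, and a lemma for inverting the resulting bounds. In this paper, we give an elementary proof that relies on none of these.

Let $X$ have density $f$ supported on a compact set $B\subseteq A\subseteq\Re$, and let $g(x)=E(Y\mid X=x)$ and $m=gf$. Let $\{\phi_k\}$ be orthonormal in $\mathcal L^2(A)$. Fix $0<w_0\le 1/2$ and write $s=\lceil n^{w_0}\rceil$. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, form

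$$m_n(x)=\frac1n\sum_{k=1}^{s}\sum_{i=1}^nY_i\phi_k(X_i)\phi_k(x),\qquad f_n(x)=\frac1n\sum_{k=1}^{s}\sum_{i=1}^n\phi_k(X_i)\phi_k(x).$$

The estimator is $g_n=m_n/f_n$, with $g_n=0$ where $f_n=0$. The main result of [8], Theorem 4 there, prescribes a sample size for

$$P\Big(\sup_{x\in B}|g_n(x)-g(x)|>\epsilon\Big)<\delta. \tag{1.1}$$

That statement cannot be proved literally, because it places no restriction on the noise $Y-g(X)$. Its proof discards the noise by taking the expected absolute value of a centered sum to be zero. We therefore assume that $Y$ has an exponential moment, which covers noise-free, bounded and Gaussian observations. The printed sample size also omits the scale of the noise and of the system. We account for these by one threshold that does not depend on $\epsilon$ or $\delta$, and keep every printed constant and exponent.

We know of no other proof of the theorem, but there are closely related arguments. Dziedziul and Wolnik [2] combine a ratio inequality with Bernstein's inequality for each coefficient, and Formica, Ostrovsky and Sirota [4] use coefficientwise bounds for uniformly bounded systems. Both treat the $\mathcal L^2$ error. Giné and Nickl [5] obtain sharp sup norm results for wavelet density estimators by empirical process methods.

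Our proof handles all coefficients at once. If $|\phi_k|\le A_k$, then for every choice of signs the single number $\sum A_k^2$ bounds both the sup norm and the squared $\mathcal L^2$ norm of $\sum\pm A_k\phi_k$. These are the two quantities that an exponential moment bound needs. The individual devices are old. The union over signs is that of the Bretagnolle-Huber-Carol inequality [10, Proposition A.6.6], the moment estimate is Bernstein's, and clearing the denominator of a ratio is familiar from Fieller [3].

Section 2 contains two lemmas, from which the main result follows in Section 3. Section 4 treats noise of finite variance, and Section 5 gives the counterexamples.

## 2 Preliminaries

**Lemma 1.** *Let $f,m,f',m'$ be real numbers with $f\ge u>0$ and $|m|\le f$, and let $\epsilon>0$. If*

$$|m'-m|+(1+\epsilon)|f'-f|<\epsilon u,$$

*then $f'>0$ and $|m'/f'-m/f|<\epsilon$.*

**Proof:** With $g=m/f$, we have

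$$|m'-gf'|\le|m'-m|+|f'-f|<\epsilon\,(u-|f'-f|)\le\epsilon f'.\qquad\square$$

**Lemma 2.** *Let $\phi_1,\dots,\phi_s$ be orthonormal on $A$ with $|\phi_k|\le A_k$, and put $D=\sum_{k\le s}A_k^2$. Suppose that $X$ has a density on $A$ bounded by $F$, and that $E(e^{|Z|/\tau}\mid X)\le2$. For independent copies $(X_i,Z_i)$ of $(X,Z)$, let*

$$\Delta_k=\frac1n\sum_{i=1}^nZ_i\phi_k(X_i)-E[Z\phi_k(X)],\qquad S_Z=\sum_{k\le s}A_k|\Delta_k|.$$

*Then, for $0<t\le2\tau F$,*

$$P(S_Z\ge t)\le2^s\exp\Big(-\frac{nt^2}{4\tau^2FD}\Big).$$

**Proof:** The sum $S_Z$ is the maximum of $\sum\sigma_kA_k\Delta_k$ over $\sigma\in\{-1,1\}^s$. Fix $\sigma$ and put $\psi=\sum\sigma_kA_k\phi_k$. Then

$$|\psi|\le D,\qquad E\psi(X)^2\le F\int_A\psi^2=FD.$$

Let $\lambda=t/(2\tau^2FD)$, so that $|\lambda\tau\psi|\le1$. The exponential series gives $e^{az}\le1+az+a^2(e^{|z|}-1)$ for $|a|\le1$. Taking $a=\lambda\tau\psi(X)$ and $z=Z/\tau$, we obtain

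$$Ee^{\lambda Z\psi(X)}\le1+\lambda E[Z\psi(X)]+\lambda^2\tau^2FD\le\exp\big(\lambda E[Z\psi(X)]+\lambda t/2\big).$$

Since $\sum\sigma_kA_k\Delta_k=\frac1n\sum_i Z_i\psi(X_i)-E[Z\psi(X)]$, independence and Markov's inequality give

$$P\Big(\sum\sigma_kA_k\Delta_k\ge t\Big)\le e^{-n\lambda t/2}.$$

Summing over $\sigma$ proves the lemma. $\square$

## 3 Main Result

We use the following conditions.

**I.** $|\phi_k|\le A_k:=u_2k^{w_2}$ on $A$ for all $k$, where $u_2>0$ and $w_2\in\Re$.

**IIa.** $|g|\le1$ on $B$.

**IIb.** $f\ge u>0$ on $B$.

**IIc.** With $a_k=E\phi_k(X)$ and $b_k=E[Y\phi_k(X)]$, there are $C_1,C_2,\eta_1,\eta_2>0$ such that, for all $j\ge2$,

$$\sup_B\Big|f-\sum_{k\le j}a_k\phi_k\Big|\le C_1(\ln j)^{-\eta_1},\qquad \sup_B\Big|m-\sum_{k\le j}b_k\phi_k\Big|\le C_2(\ln j)^{-\eta_2}.$$

**IId.** $E(e^{|Y|/\tau}\mid X)\le2$ for some $\tau\ge3/2$.

Conditions **I**, **IIb** and **IIc** are those of [8]. Condition **IIa** retains only the envelope bound from their Euclidean hypothesis. Condition **IId** is the added noise condition. Since $e^{2/3}<2$, it holds with $\tau=3/2$ whenever $|Y|\le1$. If the suprema in **IIc** are read as essential suprema, the conclusions below should be read in the same way.

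No upper bound on the density needs to be assumed, because **I** and **IIc** with $j=2$ give

$$f\le A_1^2+A_2^2+C_1(\ln2)^{-\eta_1}.$$

Let $F$ be this number, or any other upper bound for $f$. For $n\ge2$, write

$$D=\sum_{k\le s}A_k^2,\qquad \beta_j=C_j(\ln s)^{-\eta_j},\qquad t=\frac{\epsilon u}{4+2\epsilon},\qquad w=1-2w_0(1+w_2).$$

**Theorem 3.** *Assume* **I** *and* **IIa**–**IId**. *Let $\epsilon>0$ and $n\ge2$ satisfy*

$$\beta_2+(1+\epsilon)\beta_1\le\epsilon u/2. \tag{3.1}$$

*Then*

$$P\Big(\sup_B|g_n-g|>\epsilon\Big)\le2^{s+1}\exp\Big(-\frac{nt^2}{4\tau^2FD}\Big).$$

*In particular, (1.1) holds if, in addition,*

$$\frac{4\tau^2FD\,\big(s+\ln(2/\delta)\big)}{nt^2}\le1. \tag{3.2}$$

**Proof:** Since $t<u\le F$, Lemma 2 applies to $Z=Y$ and to $Z=1$. Thus $S_Y<t$ and $S_1<t$ outside an event of at most the stated probability. On $B$ we have $|m_n-m|\le S_Y+\beta_2$ and $|f_n-f|\le S_1+\beta_1$. Outside that event, therefore,

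$$|m_n-m|+(1+\epsilon)|f_n-f|<(2+\epsilon)t+\epsilon u/2=\epsilon u,$$

and Lemma 1 gives $|g_n-g|<\epsilon$ throughout $B$. $\square$

This completes the probabilistic argument. To recover the theorem of [8], it remains to check that its sample sizes satisfy (3.1) and (3.2). For $0<\epsilon<u$, put $\epsilon_1=\epsilon(u-\epsilon)/4$. Those sample sizes are

$$N_{j1}=\Big[\max\Big(1,\ \frac2c\ln\frac{3a}\delta,\ \frac{4b(2b-cd)}{c^2d^2}\Big)\Big]^{1/d},\qquad N_{j2}=e^{(a/b)^{1/c}},$$

with the parameters below, where $d>0$ is understood.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $N_{11}$ | $K\epsilon_1^{2V}$ | $Vw$ | $2\epsilon_1^2$ | $w$ |
| $N_{21}$ | $18$ | $1+2w_0$ | $\epsilon_1^2/4$ | $1-w_0(2+3w_2)$ |
| $N_{31}$ | $18$ | $1+2w_0$ | $\epsilon^2/4$ | $1-w_0(2+3w_2)$ |
| $N_{12}$ | $C_2$ | $\epsilon_1$ | $\eta_2w_0$ | |
| $N_{22}$ | $C_1$ | $\epsilon_1$ | $\eta_1w_0$ | |
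| $N_{32}$ | $2C_1$ | $\epsilon$ | $\eta_1w_0$ | |

In [8], $K$ and $V$ are determined by the Euclidean parameters of the regression class. Here they may be any positive numbers. The claim of [8] is that (1.1) holds for $n\ge N^*$, the largest of the six quantities.

**Theorem 4.** *Assume* **I** *and* **IIa**–**IId**, *with $w>0$ and $w_2>-1$. There is an $N_0$, depending only on $w_0,K,V$ and the constants in these conditions, such that for all $0<\epsilon<u$ and $\delta>0$, (1.1) holds whenever*

$$n\ge\max(N_0,N_{11},N_{12},N_{22},N_{32}).$$

*In particular, it holds for $n\ge\max(N_0,N^*)$.*

**Proof:** Choose $N_0\ge e^{1/w_0^2}$, so that $\ln s\ge w_0\ln n\ge(\ln n)^{w_0}$. The bounds $n\ge N_{12},N_{22},N_{32}$ then give $\beta_2\le\epsilon_1$, $\beta_1\le\epsilon_1$ and $\beta_1\le\epsilon/2$, respectively. Hence

$$\beta_2+(1+\epsilon)\beta_1\le2\epsilon_1+\epsilon^2/2=\epsilon u/2,$$

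which is (3.1).

Next, $n\ge N_{11}$ and $\epsilon_1\ge\beta_1$ give $\ln(2/\delta)\le\epsilon_1^2n^w+|\ln(K\beta_1^{2V})|$. Also $t\ge2\epsilon_1/(2+u)$. So the left side of (3.2) is at most

$$r_n=\tau^2F(2+u)^2D\left(n^{w-1}+\frac{s+|\ln(K\beta_1^{2V})|}{n\beta_1^2}\right),$$

which involves neither $\epsilon$ nor $\delta$. With $p=\max(0,1+2w_2)$, we have $k^{2w_2}\le s^p/k$ for $k\le s$, and thus $D\le u_2^2s^p(1+\ln s)$. Up to constants and logarithmic factors, the two terms of $r_n$ are bounded by powers of $n$ with exponents

$$w_0(p-2-2w_2)<0\qquad\text{and}\qquad w_0(p+1)-1=\max(w_0-1,-w)<0.$$

Hence $r_n\to0$, and we enlarge $N_0$ so that $r_n\le1$ for all $n\ge N_0$. $\square$

**Remark 3.1:** If $\epsilon\le2C_1(\ln N_0)^{-\eta_1w_0}$, then $N_{32}\ge N_0$. Thus the printed size $N^*$ suffices unchanged for all small $\epsilon$ and every $\delta$.

**Remark 3.2:** Every complete system has $w_2\ge-1/2$, so it satisfies the condition $w_2>-1$. Indeed, let $\{e_j\}$ be an infinite orthonormal sequence in $\mathcal L^2(B)$. The Bessel and Parseval relations give

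$$|B|\sum_kA_k^2\ge\sum_k\int_B\phi_k^2\ge\sum_{j,k}\langle\phi_k,e_j\rangle^2=\infty.$$

**Example 3.1:** Let $w_2\ge0$, $w>0$ and $\delta\le1$. Then $s\le2n^{w_0}$ and $D\le u_2^2s^{1+2w_2}$. With $H=24\cdot4^{w_2}\tau^2Fu_2^2/t^2$, Theorem 3 gives the fully explicit sample size

$$n\ge\max\Big(e^{(C_1/t)^{1/\eta_1}/w_0},\ e^{(C_2/t)^{1/\eta_2}/w_0},\ H^{1/w},\ \big(H\ln(2/\delta)\big)^{1/(w+w_0)}\Big).$$

The first two terms ensure $\beta_1,\beta_2\le t$, and hence (3.1). The last two bound the two summands of (3.2) by $2/3$ and $1/3$. The exponent of $\ln(1/\delta)$ is $1/(1-w_0(1+2w_2))$, compared with $1/(1-w_0(2+3w_2))$ in $N^*$. For the Haar and Legendre systems, where $w_2=1/2$, the admissible range grows from $w_0<2/7$ to $w_0<1/3$.

**Example 3.2:** Take $w_2=0$, $w_0=1/4$ and $u\le1$, as in the trigonometric example of [8], and let $\delta\le1$. Then $\epsilon_1\le1/16$, and $n\ge N_{21}$ gives

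$$\epsilon_1^2\sqrt n\ge8\ln(2/\delta),\qquad \epsilon_1^4\sqrt n\ge2^{10}.$$

In particular $n^{1/4}\ge2^{13}$, so $\ln s\ge(\ln n)^{1/4}$, and (3.1) follows for $n\ge N^*$ as before. The left side of (3.2) is at most $9\tau^2Fu_2^2(2^{-16}+2^{-15})$. Thus, whenever $\tau^2Fu_2^2\le2400$, the size $N^*$ suffices for every $\epsilon<u$ with no additional threshold.

## 4 Variations

Learnability persists under a weaker noise condition, with polynomial dependence on $1/\delta$.

**IId'.** $E(Y^2\mid X)\le\tau^2$ for some $\tau\ge1$.

**Theorem 5.** *Assume* **I**, **IIa**–**IIc**, **IId'** *and (3.1). Then*

$$P\Big(\sup_B|g_n-g|>\epsilon\Big)\le\frac{2\tau^2FDs}{nt^2},$$

*and the right side tends to zero as $n\to\infty$ if $w>0$.*

**Proof:** For $Z=Y$ and $Z=1$, we have $E\Delta_k^2\le\tau^2F/n$. The Cauchy-Schwarz inequality gives $ES_Z^2\le D\sum_kE\Delta_k^2\le\tau^2FDs/n$. Now repeat the proof of Theorem 3 with $P(S_Z\ge t)\le ES_Z^2/t^2$ in place of Lemma 2. The bound on $D$ in the proof of Theorem 4 shows that $Ds/n\to0$. $\square$

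**Remark 4.1:** None of the proofs above uses the dimension of $X$ or a joint density of $(X,Y)$. They apply unchanged to vector-valued $X$ and to function learning, where $Y=g(X)$.

## 5 Counterexamples

Theorem 4 adds three things to the statement in [8]: condition **IId**, the restriction $w_2>-1$, and the threshold $N_0$. We show that none can be deleted.

Throughout, $B=[0,1]$, $\phi_1=1_B$, $X$ is uniform on $B$, and $g$ is a constant in $[0,1]$. Then $f$ and $m$ are multiples of $\phi_1$, so **IIa**–**IIc** hold with $u=C_j=\eta_j=1$. The class $\{g\}$ is Euclidean, and in each example $(X,Y)$ has a square integrable density, as [8] requires.

**Lemma 6.** *Let $Y=1+\xi$, where $\xi$ is symmetric, integrable and independent of $X$. Then*

$$P\Big(\sup_B|g_n-g|>\tfrac12\Big)\ge\tfrac12P(|\xi|>n/2).$$

**Proof:** Fix $x\in B$ and condition on $X_1,\dots,X_n$. If $f_n(x)=0$, the error at $x$ is $1$. Otherwise $g_n(x)-1=\sum W_i\xi_i$ for fixed weights with $\sum W_i=1$, so some $W_j\ge1/n$. The sum over $i\ne j$ is symmetric and independent of $\xi_j$. Given $\xi_j$, it vanishes or has the sign of $\xi_j$ with probability at least $1/2$. In that case the error is at least $|\xi_j|/n$. $\square$

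The first three examples use Lemma 6 with $\epsilon=1/2$, so that $\epsilon_1=1/16$.

**Example 5.1** (the printed statement fails): Take the cosine system on $[0,1]$, with $w_2=0$ and $w_0=\delta=1/4$. Put $n=\lceil N^*\rceil$, which does not depend on the noise. For Laplace noise with $P(|\xi|>y)=e^{-y/n}$, the failure probability is at least $\frac12e^{-1/2}>\delta$.

**Example 5.2** (a tail condition is needed): For the same system, let $P(|\xi|>y)=(1+y)^{-q}$ with any $q>1$. Then (1.1) forces $(1+n/2)^q>1/(2\delta)$, whereas $N^*$ grows only as a power of $\ln(1/\delta)$. No threshold independent of $\delta$ can repair this. Hence no finite number of moments can replace **IId**.

**Example 5.3** (the restriction $w_2>-1$ is needed): Let $w_2\le-1$ and $A=\Re$. For $k\ge2$, let $\phi_k=k^{w_2}1_{J_k}$, where the $J_k$ are disjoint intervals outside $B$ of length $k^{-2w_2}$. As $\delta\to0$, the table gives $N^*\le(256+o(1))\ln(1/\delta)$. Noise with $P(|\xi|>y)=e^{-y/200}$ satisfies **IId**, but (1.1) then forces $n>400\ln(1/(2\delta))$. So the printed size fails in this range for every choice of $N_0$. Theorem 3 still applies.

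**Example 5.4** (the threshold is needed even for bounded $Y$): Let $A=B$, and let $Y$ be uniform on $[0,1]$ and independent of $X$, so that $g=1/2$. Take $w_2=0$ and $w_0=\epsilon=\delta=1/4$. Put $n=\lceil N^*\rceil$, which does not depend on $u_2$. Let

$$\rho=\frac1{2n},\qquad J=[0,\rho],\qquad \phi_2=\frac{1_J-\rho}{\sqrt{\rho(1-\rho)}}.$$

Complete the system with the nonconstant elements of the cosine bases of $J$ and of $B\setminus J$, ordered so that $\phi_3,\dots,\phi_s$ vanish on $J$. Condition **I** holds with $u_2=\sqrt{2/\rho}$. For $x\in J$, we have $\sum_{k\le s}\phi_k(x)\phi_k(y)=1_J(y)/\rho$. With probability $(1-\rho)^n\ge1/2$, no $X_i$ lies in $J$. Then $g_n=0$ on $J$, and the error is at least $1/2>\epsilon$.

## 6 Conclusions

Once its statement is corrected, the main theorem of [8] follows from a one-line inequality for ratios and an exponential bound for $2^s$ signed sums. The estimator uses only finitely many empirical coefficients and never searches the regression class, so no combinatorial condition on that class is needed.

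We do not claim that the sample sizes are optimal. The proof uses only orthonormality and the numbers $A_k$, and it ignores the localization that gives sharper rates for wavelets [5].
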